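\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\FI}{\mathcal I_\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Efficient Multiway Inference at General Rank\\ from an Optimal Number of Counts}
\author{Claude}
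\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the canonical polyadic (CP) factors of a Poisson tensor can be estimated at the Cram\'er--Rao lower bound (CRLB), including its leading constant, even when the rank grows with the dimension. L\'opez et al.\ matched the CRLB at rank one up to a squared logarithm and left higher ranks open. Consider a tensor of fixed order with side length $I$, rank $R\le I$, positive factor entries of comparable size, and expected total count $T$. Under a stability condition, we prove that the mean squared error of constrained maximum likelihood is $1+o(1)$ times the CRLB as soon as $T\gg IR^2$, with a finite-sample bound on the remainder. The condition holds at rank one, and at any rank if three factor matrices have least singular values bounded below, which includes random factors with $R$ proportional to $I$. The threshold $IR^2$ carries no logarithm and is necessary for first-order efficiency. No estimator improves the leading constant in the local minimax sense. If all factor matrices satisfy the singular value bound and $T$ also exceeds a fixed power of $R$, a polynomial-time estimator attains the CRLB at the same threshold.
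\end{abstract}

\section{Introduction}

A low-rank model for an array of counts can be used in two ways. One may estimate the array of Poisson rates, or one may estimate its CP factors, which are the quantities that get interpreted. Following \cite{LPLLD}, we call these tasks \emph{parametric inference} and \emph{multiway analysis}. The second is more delicate, because tensors that are close may have very different decompositions. Its natural benchmark is the CRLB, and the practical question is how many counts are needed before an estimator reaches it.

L\'opez, Prasadan, Llosa-Vite, Lehoucq and Dunlavy \cite{LPLLD} studied this question in finite samples. Their main theorem concerns rank-one tensors whose rates lie in a fixed interval. It shows that a shifted likelihood estimator has mean squared error (MSE) within a factor $O(\log^2 I)$ of the CRLB. At ranks two and five they observed a gap numerically, and they posed the problem of approaching the CRLB at higher rank with a tractable algorithm.

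Three difficulties arise at higher rank. Positive factors are far from orthogonal, and the ratio of the extreme nonzero eigenvalues of the Fisher information grows with $R$. Near the statistical limit, the total error of the fitted tensor can be much larger than a single rank-one term, so local perturbation theory does not apply. Finally, the counts can be so sparse that almost all cells are empty, and some factor entries are then estimated badly.

In this work we overcome these difficulties. We prove that the maximum likelihood estimator (MLE) attains the CRLB with constant one, and for $R\le I$ we determine the number of counts at which it becomes efficient. We also give an efficient polynomial-time estimator. A main ingredient is a uniqueness theorem for CP decompositions that tolerates perturbations of any size, with a constant independent of both dimension and rank.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:fim} studies the Fisher information. Sections~\ref{sec:mse}--\ref{sec:alg} prove the upper bound, the lower bounds and the algorithmic result. The lemmas they use are stated and proved in Section~\ref{sec:lemmas}, and Section~\ref{sec:end} lists what remains open.

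\subsection{Related Work}\label{sec:related}

The closest work is \cite{LPLLD}. Its companion \cite{LDLLP} computes the Fisher information of the Poisson CP model and studies the rank-one MLE, which has a closed form. For parametric inference, \cite{LPLLD} gives an upper bound of order $IR^2\log^2I$ and a minimax lower bound of order $IR$. Zhou and Zhu \cite{ZZ} have since found the minimax Frobenius rate for rates at most one and $R\le I$, with a polynomial-time estimator at rank one. Tang et al.\ \cite{TCKTZ} treat the multinomial version. These later results give the order of the error for the tensor, whereas we seek the leading constant for the factors.

Leading constants are known in other models. Cai, Poor and Chen \cite{CPC} attain the CRLB for the factors in symmetric third-order tensor completion with Gaussian noise, nearly orthogonal factors and small rank. Optimal inference for Tucker models is developed in \cite{AZ,MX}. Approximating the MLE by a linear function of the score is classical \cite{vdV}, and Spokoiny \cite{Sp} gave a general finite-sample theory of this approximation.

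Quantitative uniqueness of CP decompositions is studied under a Kruskal condition in \cite{BCV}, for nearly orthogonal tensors in \cite{AY}, and through generalized eigenvalues in \cite{ED}. Our Theorem~\ref{thm:unique} assumes more than Kruskal's condition, but it needs neither near-orthogonality nor a small perturbation, and it loses no power of the rank.

We borrow several tools: the Gaussian coupling of Bonis \cite{Bo}, discrepancy bounds over product sets in the style of Kahn--Szemer\'edi and Feige--Ofek \cite{FO}, and the van Trees argument \cite{GL}. The algorithm combines degree trimming \cite{FO,LLV}, the median of means, Jennrich's method \cite{Ha,BCMV} and Le Cam's one-step correction \cite{vdV}.

\section{Main Results}\label{sec:main}

We first fix the model and a measure of efficiency. We then introduce the stability condition and state the theorems.

\subsection{Cram\'er--Rao Lower Bound}

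Let $N\ge2$, $I\ge2$ and $R\ge1$. A parameter $\theta\in\RR^{NIR}$ lists factors $u_r^{(n)}\in\RR^I$. Its $r$th \emph{component} is $\theta_r=(u_r^{(1)},\dots,u_r^{(N)})$, and its $n$th factor matrix $U^{(n)}$ has columns $u_1^{(n)},\dots,u_R^{(n)}$. Put
\[
\cA_r(\theta)=u_r^{(1)}\circ\cdots\circ u_r^{(N)},\qquad \cM(\theta)=\sum_{r=1}^R\cA_r(\theta).
\]
We observe a tensor $\cX$ with independent entries $x_{\mathbf i}\sim\mathrm{Poisson}(m_{\mathbf i})$, where the $m_{\mathbf i}$ are the entries of $\cM(\theta)$. The expected total count is $T=\sum_{\mathbf i}m_{\mathbf i}$.

Throughout, the true $\theta$ has entries in $[\beta,\alpha]$ with $\beta>0$, and $\kappa=\alpha/\beta$. Our constants depend on $\alpha$ and $\beta$ only through $\kappa$, so the rates may be arbitrarily small or large. As in \cite{LPLLD}, we take $\theta$ to be \emph{balanced}: $\|u_r^{(1)}\|_2=\dots=\|u_r^{(N)}\|_2$ for each $r$. Balancing multiplies each factor by a number in $[1/\kappa,\kappa]$, so this convention only widens the interval.

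Let $\mathsf S$ be the score at $\theta$ and let $\FI=\E\,\mathsf S\mathsf S^\top$ be the Fisher information matrix. The CRLB is the pseudo-inverse $\FI^\dagger$, which is also the covariance of $\FI^\dagger\mathsf S$. We measure how closely the error of an estimator follows this vector.

\begin{definition}
Order the components of an estimator $\hat\theta$ so as to minimize $\|\hat\theta-\theta\|_2$. Its \textbf{efficiency defect} is
\[
\dft(\hat\theta)=\frac{\E\|\hat\theta-\theta-\FI^\dagger\mathsf S\|_2^2}{\tr(\FI^\dagger)} .
\]
Along a sequence of models, $\hat\theta$ is \textbf{first-order efficient} if $\dft(\hat\theta)\to0$.
\end{definition}

A small defect controls the MSE, the bias and the whole second moment matrix.

\begin{theorem}\label{thm:defect}
If $\dft(\hat\theta)\le a\le1$, then $\|\E\hat\theta-\theta\|_2^2\le a\tr(\FI^\dagger)$ and, in the matrix nuclear norm,
\[
\Big|\E\|\hat\theta-\theta\|_2^2-\tr(\FI^\dagger)\Big|\le\Big\|\E(\hat\theta-\theta)(\hat\theta-\theta)^\top-\FI^\dagger\Big\|_*\le3\sqrt a\,\tr(\FI^\dagger).
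\]
\end{theorem}

\begin{proof}
Write $\hat\theta-\theta=x+y$ with $x=\FI^\dagger\mathsf S$. The bias is $\E y$. The matrix in the display is $\E(xy^\top+yx^\top+yy^\top)$. Now use $\|xy^\top\|_*=\|x\|_2\|y\|_2$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Stable Decompositions}

Factors can be estimated only if the tensor determines them. Let $\cB=[\beta/2,2\alpha]^{NIR}$, and compare decompositions through their rank-one terms:
\[
\dist(\theta',\theta'')^2=\min_\pi\sum_r\|\cA_r(\theta')-\cA_{\pi(r)}(\theta'')\|_F^2 ,
\]
where $\pi$ ranges over permutations.

\begin{definition}\label{def:stable}
Let $0<\sigma\le1$. The parameter $\theta$ is \textbf{$\sigma$-stable} if
\[
\|\cM(\theta')-\cM(\theta'')\|_F\ge\sigma\dist(\theta',\theta'')
\]
for all $\theta',\theta''\in\cB$ such that each factor matrix of $\theta'-\theta$ has operator norm at most $\sigma\beta\sqrt I$.
\end{definition}

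\begin{theorem}[Sufficient conditions for stability]\label{thm:stable}
\leavevmode
\begin{enumerate}
\item[(a)] If $R=1$, then $\theta$ is $1$-stable.
\item[(b)] If three factor matrices satisfy $\|U^{(n)}y\|_2\ge s\beta\sqrt I\,\|y\|_2$ for all $y$, then $\theta$ is $\sigma$-stable with $\sigma$ depending only on $N,\kappa,s$. More generally, it suffices to partition the modes into three groups $S$, each satisfying $\|\sum_ry_r\bigotimes_{n\in S}u_r^{(n)}\|_2\ge s(\beta\sqrt I)^{|S|}\|y\|_2$.
\item[(c)] There are absolute constants $c,C>0$ with the following property. If $R\le cI$ and the entries of an $I\times R$ matrix are independent and uniform on $[\beta,\alpha]$, then its least singular value is at least $c(\alpha-\beta)\sqrt I$ with probability at least $1-Ce^{-cI}$.
\item[(d)] Suppose the decomposition is unique in $\cB$ up to order and scaling, and $\FI$ has rank
\[
p:=R\,(N(I-1)+1).
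\]
Then $\theta$ is $\sigma$-stable for some $\sigma>0$.
\end{enumerate}
\end{theorem}

Part (b) places no upper bound on the singular values. This matters because the largest singular value of a positive factor matrix has order $\beta\sqrt{IR}$. The proof is in Section~\ref{sec:lemmas}.

\subsection{Efficient Multiway Inference}

From now on, $c$ and $C$ denote positive constants that depend only on $N$, $\kappa$ and $\sigma$ (or $s$, where it appears). Our bounds are expressed through
\[
\eps=\sqrt{\frac{R^2(I+R)}{T}} .
\]
Theorem~\ref{thm:fim} will show that for $R\le I$, the number $\eps^2$ has the order of $\tr(\FI^\dagger)/\|\theta\|_2^2$. Thus $\eps$ is the relative error predicted by the CRLB.

\subsubsection{Maximum Likelihood: Efficiency at General Rank}

Maximize the Poisson log-likelihood
\begin{equation}\label{eq:mle}
\sum_{\mathbf i}\big(x_{\mathbf i}\log\cM(\theta')_{\mathbf i}-\cM(\theta')_{\mathbf i}\big)\qquad\text{over }\theta'\in\cB .
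\end{equation}
Let $\hat\theta$ be any maximizer, rescaled to be balanced, and let $\hat m_{\mathbf i}$ be the fitted rates.

\begin{theorem}[Rank-$R$ multiway analysis]\label{thm:main}
If $\theta$ is $\sigma$-stable and $\eps\le c$, then
\[
\dft(\hat\theta)\le C\eps\log(1/\eps).
\]
Moreover,
\[
\left|\frac{\E\|\hat\theta-\theta\|_2^2}{\tr(\FI^\dagger)}-1\right|+\left|\frac1p\,\E\sum_{\mathbf i}\frac{(\hat m_{\mathbf i}-m_{\mathbf i})^2}{m_{\mathbf i}}-1\right|\le C\sqrt{\eps\log(1/\eps)} .
\]
\end{theorem}

\subsubsection{Lower Bounds: The Threshold and the Constant}

The next result shows that the required number of counts cannot be reduced when $R\le I$.

\begin{theorem}[Necessary number of counts]\label{thm:threshold}
Let $\theta$ be $\sigma$-stable and let $B\ge1$. If $T\le BIR^2$, then every estimator with entries in $[-B\alpha,B\alpha]$ has defect at least $c'>0$, where $c'$ depends only on $N,\kappa,\sigma,B$.
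\end{theorem}

The entries of $\hat\theta$ lie in $[0,8\kappa\alpha]$, so the two theorems combine as follows.

\begin{corollary}
Along any sequence of $\sigma$-stable models with $N,\kappa,\sigma$ fixed and $R\le I$, the MLE is first-order efficient if and only if $T/(IR^2)\to\infty$.
\end{corollary}

The CRLB itself restricts only unbiased estimators. The following bound justifies it as a benchmark for all estimators. Write $b(\theta')$ for the balanced rescaling of $\theta'$.

\begin{theorem}[Local minimax lower bound]\label{thm:minimax}
Let $\theta$ be $\sigma$-stable, $R\le I$ and $\eps\le c$. Let $\mathcal N$ consist of all $\theta'$ such that $\|\theta'-\theta\|_\infty\le\beta\sqrt\eps$ and each factor matrix of $\theta'-\theta$ has operator norm at most $\sigma\beta\sqrt I/2$. Then every estimator $\check\theta$ satisfies
\[
\sup_{\theta'\in\mathcal N}\E_{\theta'}\min_\pi\|\check\theta_\pi-b(\theta')\|_2^2\ge(1-C\sqrt\eps)\tr(\FI^\dagger),
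\]
where $\check\theta_\pi$ is $\check\theta$ with its components permuted by $\pi$.
\end{theorem}

\subsubsection{Computation: Efficiency in Polynomial Time}

Problem \eqref{eq:mle} is not convex, so we also construct a tractable estimator. We count random draws and standard linear algebra routines, including eigendecompositions, as primitive operations.

\begin{theorem}[Polynomial-time multiway analysis]\label{thm:alg}
For each $N\ge3$ there are an exponent $k=k(N)$ and a randomized estimator $\tilde\theta$, computed from $\cX,R,\alpha,\beta$ in time polynomial in $I^N$ and $\log T$, with the following property. If $\|U^{(n)}y\|_2\ge s\beta\sqrt I\,\|y\|_2$ for all $n$ and $y$, and if $\eps\le c$ and $T\ge R^k$, then
\[
\dft(\tilde\theta)\le C\eps^{1/4}.
\]
\end{theorem}

For $R\le I^{1/k}$ the condition $T\ge R^k$ follows from $\eps\le1$. In that range the polynomial-time threshold equals the statistical one.

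\subsection{Discussion}

In the setting of \cite[Theorem 3]{LPLLD} we have $R=1$ and $T\asymp I^N$. Theorem~\ref{thm:main} then replaces the factor $O(\log^2I)$ by
\[
1+O\big(I^{-(N-1)/4}\sqrt{\log I}\,\big).
\]
It also allows far fewer counts: $T\gg I$ suffices at any fixed rank. Note that we use the ordinary likelihood, whereas \cite{LPLLD} uses a shifted one.

The experiments of \cite{LPLLD} use independent uniform factors, scaled so that $T\asymp I^N$. By Theorem~\ref{thm:stable}(b) and (c), such decompositions are stable with high probability after balancing. For them the MLE is efficient whenever $R=o(I)$ if $N=3$, and whenever $R\le cI$ if $N\ge4$. The gap reported at ranks two and five therefore cannot persist for the global MLE as $I$ grows. Our constants are not explicit, so we draw no conclusion about a particular solver at a particular dimension.

For parametric inference, Theorem~\ref{thm:main} gives $\E\|\cM(\hat\theta)-\cM(\theta)\|_F^2\le CIR\max_{\mathbf i}m_{\mathbf i}$, and it identifies the weighted risk as $(1+o(1))p$. Unlike the tensor bounds in \cite{LPLLD,ZZ}, this statement assumes stability.

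\section{Fisher Information Bounds}\label{sec:fim}

We begin with conventions for all the proofs. The symbols $\lesssim$ and $\asymp$ hide constants as above, and ``bounded'' means bounded by such a constant. Except in Theorems~\ref{thm:stable}, \ref{thm:threshold}, \ref{thm:fim} and \ref{thm:unique}, we assume that $\eps$ is below a small constant.

We measure factors in units of $\beta$. The true entries then lie in $[1,\kappa]$, the box is $\cB=[1/2,2\kappa]^{NIR}$, and the rates are $\beta^NF(\theta)$, where $F(\theta')=\sum_r\cA_r(\theta')$.

Inner products of vectors and of tensors are \emph{averages} over their entries. For parameters we put $\|\delta\|^2=\sum_{r,n}\|\delta_r^{(n)}\|^2$. Adjoints, singular values, covariances and Hilbert--Schmidt norms refer to these inner products. Products and quotients of tensors are entrywise. We also write
\[
\|\delta\|_\op=\max_n\ \max_{\sum_ry_r^2=1}\Big\|\sum_ry_r\delta_r^{(n)}\Big\| ,
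\]
so the restriction in Definition~\ref{def:stable} reads $\|\theta'-\theta\|_\op\le\sigma$. Set
\[
F=F(\theta),\quad Y=\beta^{-N}\cX,\quad Z=Y-F,\quad w=\frac RF,\quad \nu^2=\frac R{(\beta I)^N},\quad\gamma=\nu\sqrt I ,
\]
and $\ip fg_w=\ip{wf}g$. Since $R\le F\le\kappa^NR$, we have $w\asymp1$, $\nu^2\asymp R^2/T$ and $\gamma\le\nu\sqrt{I+R}\asymp\eps$. For a fixed tensor $f$,
\begin{equation}\label{eq:noise}
\ip Zf=\frac{\nu^2}R\sum_{\mathbf i}(x_{\mathbf i}-m_{\mathbf i})f_{\mathbf i},\qquad \Var\ip Zf_w=\nu^2\|f\|_w^2 .
\end{equation}

Let $J_{\theta'}$ be the derivative of $F(\cdot)$ at $\theta'$, and let $Q_{\theta'}(\delta)=F(\theta'+\delta)-F(\theta')-J_{\theta'}\delta$. We drop the subscript at $\theta$. The score is $\nu^{-2}J^*wZ$, and the Fisher information is $\nu^{-2}H$ with $H=J^*wJ$. Define
\[
\xi=H^\dagger J^*wZ,\qquad V=\E\|\xi\|^2=\nu^2\tr H^\dagger .
\]
Then $\tr(\FI^\dagger)=\beta^2IV$ and $\dft(\hat\theta)=\E\|\hat\theta-\theta-\xi\|^2/V$.

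Rescaling the factors leaves $F$ unchanged, so $J$ vanishes on
\[
K=\Big\{(t_{r,n}u_r^{(n)})_{r,n}:\ \sum_nt_{r,n}=0\text{ for all }r\Big\}.
\]
Its complement $K^\perp$ has dimension $p$. It consists of the $\delta$ for which $\ip{\delta_r^{(n)}}{u_r^{(n)}}$ does not depend on $n$. Let $\Pi$ be the orthogonal projector onto $K^\perp$.

\begin{theorem}\label{thm:fim}
Let $\theta$ be $\sigma$-stable. Then $\|J\delta\|\ge\sigma\|\Pi\delta\|$ for all $\delta$, and
\[
V\asymp\nu^2p\asymp R\gamma^2,\qquad \E\|J\xi\|_w^2=\nu^2p .
\]
Moreover, $\|\theta_r-\theta_q\|\gtrsim1$ for $r\ne q$.
\end{theorem}

\begin{proof}
Let $\delta\in K^\perp$. Apply stability to $\theta$ and $\theta+t\delta$. For small $t$ an optimal permutation only exchanges equal terms of $\theta$, which does not change the sum defining the distance. Letting $t\to0$ gives $\|J\delta\|^2\ge\sigma^2\sum_r\|J_r\delta_r\|^2$, where $J_r$ is the derivative of $\cA_r$.

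Fix $r$, and let $a\ge1$ be the common norm of its factors. We can write $\delta_r^{(n)}=\lambda u_r^{(n)}+v_n$ with $v_n\perp u_r^{(n)}$ and a single $\lambda$. Then
\[
\|J_r\delta_r\|^2=a^{2N-2}\Big(N^2\lambda^2a^2+\sum_n\|v_n\|^2\Big)\ge\|\delta_r\|^2 ,
\]
which proves the first claim. Hence $H$ has rank $p$ and its nonzero eigenvalues are $\gtrsim1$. Lemma~\ref{lem:multi}(c) gives $\tr H\lesssim p$, so $p\lesssim p^2/\tr H\le\tr H^\dagger\lesssim p$. Also $\E\|J\xi\|_w^2=\nu^2\tr(HH^\dagger)=\nu^2p$.

For the last claim, take a unit vector $x\perp u_r^{(1)}$. Let $\delta_r^{(1)}=x$ and $\delta_q^{(1)}=-x$, with all other blocks zero. Then $\|\Pi\delta\|\ge1$, so $\sigma\le\|J\delta\|\lesssim\|\theta_r-\theta_q\|$.
\end{proof}

\section{Mean Squared Error Bounds}\label{sec:mse}

We would like to compare the likelihood at $\hat\theta$ with the likelihood at $\theta+\xi$. That point need not be feasible, so we use instead the point $\theta+D$ supplied by Lemma~\ref{lem:gauss}. The comparison shows that the two tensors are close, and stability transfers this to the factors. Put $\bar\gamma=\gamma\log(e/\gamma)$ and $\bar\eps=\eps\log(1/\eps)$, so that $\bar\gamma\lesssim\bar\eps$.

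\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the likelihood.} Let $\varphi(h)=h-\log(1+h)$. For $\theta'\in\cB$ put $f=F(\theta')-F$ and $h=f/F$. The log-likelihood ratio of $\theta'$ to $\theta$, multiplied by $\nu^2$, equals
\begin{equation}\label{eq:lik}
\mathcal L(\theta')=\ip Zf_w-R\ip Y{\varphi(h)} .
\end{equation}
For two such pairs $(f,h)$ and $(f',h')$,
\begin{equation}\label{eq:quad}
R\ip Y{hh'}=\ip f{f'}_w+R^{-1}\ip Z{w^2ff'} .
\end{equation}

Take $G,D,\Lambda$ from Lemma~\ref{lem:gauss} and $\Xi$ from Lemma~\ref{lem:disc}. Put $\theta^*=\theta+D\in\cB$ and $\Upsilon=\Xi\bar\gamma+\Lambda$. For now, order the components of $\hat\theta$ so that the identity permutation attains $\dist(\theta^*,\hat\theta)$. Let $(\hat f,\hat h)$ and $(f^*,h^*)$ correspond to $\hat\theta$ and $\theta^*$, and set
\[
\Delta=\hat\theta-\theta,\qquad e=\hat f-f^*,\qquad \Omega=\|\Delta\|^2+\|D\|^2+R\gamma^2 .
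\]

The entries of $1+\hat h$ and $1+h^*$ lie in $[(2\kappa)^{-N},(2\kappa)^N]$, and $\varphi''\gtrsim1$ on the corresponding range. Also $|h^*|\lesssim\sqrt\eps$ and $|\varphi'(h^*)-h^*|\lesssim(h^*)^2$. Taylor's formula and Young's inequality give, entrywise,
\[
\varphi(\hat h)-\varphi(h^*)\ge h^*(\hat h-h^*)+c(\hat h-h^*)^2-C\eps(h^*)^2 .
\]
Multiply by $RY\ge0$ and average. By \eqref{eq:lik}, \eqref{eq:quad} and Lemma~\ref{lem:disc},
\[
0\le\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\ip{Z-f^*}e_w-c\|e\|_w^2+C\eps\|f^*\|_w^2+C\Xi\bar\gamma\,\Omega .
\]
By the definition of $\xi$, the tensor $Z-J\xi$ is orthogonal to the range of $J$ in $\ip\cdot\cdot_w$. Lemmas~\ref{lem:multi}(a) and \ref{lem:disc} therefore give
\[
\ip{Z-J\xi}e_w=\ip{Z-J\xi}{Q(\Delta)-Q(D)}_w\lesssim\Upsilon\,\Omega .
\]
Combining the last two displays and applying Young's inequality to $\ip{J\xi-f^*}e_w$, we obtain
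\begin{equation}\label{eq:master}
\|e\|^2\lesssim\|J\xi-f^*\|^2+\eps\|f^*\|^2+\Upsilon\,\Omega .
\end{equation}

\emph{Step 2: stability.} For a small constant $c_0$, let $\cE=\{\|D\|_\op\le\sigma,\ \Upsilon\le c_0\}$. Lemmas~\ref{lem:gauss}(c) and \ref{lem:disc} give $\PP(\cE^c)\lesssim\gamma^4$. On $\cE$, stability gives $\dist(\theta^*,\hat\theta)\le\|e\|/\sigma$, since balancing does not change the rank-one terms. By Lemmas~\ref{lem:multi}(a) and \ref{lem:bal}(a),
\begin{equation}\label{eq:back}
\|\hat\theta-b(\theta^*)\|\lesssim\|e\|,\qquad \|\Delta\|\lesssim\|e\|+\|D\| .
\end{equation}
If $c_0$ is small, the resulting term $\Upsilon\|e\|^2$ in \eqref{eq:master} is absorbed into the left side. Next, Lemma~\ref{lem:gauss} and Theorem~\ref{thm:fim} give $\E\|f^*\|^2\lesssim V$, and $\E\Upsilon^2\lesssim\bar\gamma^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:e}
\E\big[\mathbf 1_\cE\|e\|^2\big]\lesssim\eps V+\E\big[\Upsilon(\|D\|^2+R\gamma^2)\big]\lesssim\bar\eps V .
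\end{equation}

\emph{Step 3: the factors.} Lemma~\ref{lem:bal}(b) and $\Pi\xi=\xi$ give
\[
\|b(\theta^*)-\theta^*\|\lesssim\sqrt\eps\,\|D\|+\|D-\Pi D\|\le\sqrt\eps\,\|D\|+\|D-\xi\| .
\]
Together with \eqref{eq:back}, \eqref{eq:e} and Lemma~\ref{lem:gauss}(b), this yields $\E[\mathbf 1_\cE\|\hat\theta-\theta^*\|^2]\lesssim\bar\eps V$. We always have $\|\hat\theta-\theta^*\|^2\lesssim R$, so $\cE^c$ contributes at most $CR\gamma^4\lesssim\gamma^2V$.

By Lemma~\ref{lem:order}, the bound $\E\|\hat\theta-\theta^*\|^2\lesssim\bar\eps V$ remains true for the ordering that minimizes $\|\hat\theta-\theta\|$. Since $\E\|D-\xi\|^2\lesssim\eps V$, we get $\dft(\hat\theta)\lesssim\bar\eps$. The MSE statement follows from Theorem~\ref{thm:defect}.

\emph{Step 4: the tensor.} On the whole sample space, $\mathcal L(\hat\theta)\ge0$ and $\varphi(\hat h)\ge c\hat h^2$. Using \eqref{eq:quad}, Lemma~\ref{lem:disc} and $\|\Delta\|^2\lesssim R$, we get
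\[
\|\hat f\|^2\lesssim\sqrt R\,\|J^*wZ\|+\Xi\bar\gamma R .
\]
Since $\E\|J^*wZ\|^2=\nu^2\tr H\lesssim R\gamma^2$, it follows that
\[
\E\big[\mathbf 1_{\cE^c}\|\hat f\|^2\big]\lesssim\PP(\cE^c)^{1/2}\,\bar\gamma R\lesssim\bar\gamma V .
\]
Similarly, Lemma~\ref{lem:gauss}(a) gives $\E[\mathbf 1_{\cE^c}\|J\xi\|^2]\lesssim\gamma^2(\E\|JG\|^4)^{1/2}+\gamma^4\lesssim\gamma^2V$. On $\cE$ we use \eqref{eq:e} and Lemma~\ref{lem:gauss}(b). Altogether $\E\|\hat f-J\xi\|_w^2\lesssim\bar\eps\,\nu^2p$. The claim follows, because $\sum_{\mathbf i}(\hat m_{\mathbf i}-m_{\mathbf i})^2/m_{\mathbf i}=\nu^{-2}\|\hat f\|_w^2$ and $\E\|J\xi\|_w^2=\nu^2p$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first lower bound rests on the fact that a bounded estimator cannot follow the tails of $\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $M>0$, let $\phi(M)$ be the infimum of $\E(|X|-M)_+^2$ over centered, infinitely divisible $X$ of variance one. This function is nonincreasing, and we claim it is positive. Otherwise, a minimizing sequence has uniformly integrable squares. A subsequence then converges weakly to an infinitely divisible law of variance one supported in $[-M,M]$. This is impossible, because bounded infinitely divisible laws are point masses \cite[Section 24]{Sa}.

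Each entry $\xi_j$ of $\xi$ is a linear combination of independent centered Poisson variables, so it is infinitely divisible. The variances $v_j$ have average $\bar v=V/(NR)\asymp\gamma^2\gtrsim1/B$. The entries with $v_j\ge\bar v/2$ carry at least half of $\sum_jv_j$. For the given estimator $\check\theta$, in any ordering, $|\check\theta_j-\theta_j|\le M_0:=(B+1)\kappa$. For those entries,
\[
\E(\check\theta_j-\theta_j-\xi_j)^2\ge\E(|\xi_j|-M_0)_+^2\ge v_j\,\phi\big(M_0\sqrt{2/\bar v}\big).
\]
Summing gives $\dft(\check\theta)\ge\frac12\phi(M_0\sqrt{2/\bar v})$.
\end{proof}

For the second bound we remove the permutation and then follow the van Trees argument \cite{GL}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $\eta=\sqrt\eps$. If $\|\theta'-\theta\|_\infty\le\eta$, then $\|b(\theta')_r-\theta_r\|\le C_1\eta$ for all $r$, by Lemma~\ref{lem:bal}(b). Choose a constant $a>0$ such that distinct components of $\theta$ are more than $2a$ apart. Define a labelled estimator $\psi$ as follows. If exactly one component of $\check\theta$ lies within $a$ of $\theta_r$, let $\psi_r$ be its projection onto the ball of radius $C_1\eta$ about $\theta_r$. Otherwise let $\psi_r=\theta_r$.

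We claim that $\|\psi-b(\theta')\|\le\|\check\theta_\pi-b(\theta')\|$ for every $\pi$. Call $r$ \emph{far} if $\|\check\theta_{\pi(r)}-\theta_r\|>a$. Each far index costs $\check\theta_\pi$ at least $a^2/4$ in squared error. An index at which $\psi$ does worse than $\check\theta_\pi$ is either far, or has a second component within $a$ of $\theta_r$, which $\pi$ assigns to a far index. Such indices number at most twice the far ones, and each costs $\psi$ at most $4C_1^2\eta^2$. This proves the claim for small $\eta$.

Give $\theta'-\theta$ independent entries with density $\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$. Let $\mathsf S'$ be the gradient in $\theta'$ of the logarithm of the joint density of $(\theta',\cX)$, and put $\Sigma=\nu^2H^\dagger$. Integration by parts and Lemma~\ref{lem:bal}(b) give
\[
\E\ip{\psi-b(\theta')}{\Sigma\mathsf S'}=\E\tr\big(\nabla b(\theta')\Sigma\big)\ge(1-C\eta)V .
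\]
The scores of the data and of the prior are uncorrelated, and the latter has covariance $(\pi^2I/\eta^2)\,\mathrm{Id}$. With $\Phi_{\theta'}$ as in Lemma~\ref{lem:multi}(d),
\[
\E\|\Sigma\mathsf S'\|^2=\nu^{-2}\,\E\|\Phi_{\theta'}\Sigma\|_\HS^2+\frac{\pi^2I}{\eta^2}\tr\Sigma^2 .
\]
Here $\nu^{-1}\|\Phi_\theta\Sigma\|_\HS=\sqrt V$ and $\nu^{-1}\|(\Phi_{\theta'}-\Phi_\theta)\Sigma\|_\HS\lesssim\nu\eta\sqrt{IR}\lesssim\eta\sqrt V$. The last term of the display is $\lesssim\gamma^2V/\eta^2\lesssim\eps V$. The Cauchy--Schwarz inequality now gives $\E\|\psi-b(\theta')\|^2\ge(1-C\eta)V$.

It remains to restrict to $\mathcal N$. Since $R\le I$, Hoeffding's inequality and a net of size $e^{CI}$ give $\PP(\|\theta'-\theta\|_\op>\sigma/2)\le e^{-c/\eps}$. The loss of $\psi$ is always $\lesssim R\eps$, and $V\asymp R\eps^2$. So the complement of $\mathcal N$ contributes at most $C\eps V$.
\end{proof}

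\section{A Polynomial-Time Estimator}\label{sec:alg}

We spend a small fraction of the counts on a pilot estimate and use the rest for one Fisher scoring step. The pilot must be accurate in operator norm, since this keeps the bias of the last step from losing a power of $R$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The hypothesis forces $R\le I$, and $\theta$ is stable by Theorem~\ref{thm:stable}(b). The numbers $\nu$ and $\gamma$ are known to the algorithm. Put $\tau=\gamma^{1/4}$ and $\rho=\gamma^{3/4}$.

Below, $R^{O(1)}$ stands for $CR^a$ with $a$ depending only on $N$. Since $\nu^2\lesssim R^{2-k}$, we can fix $k$ so that each of the finitely many such terms is $\lesssim\nu^{-1/20}$.

Assign each count independently to one of three tensors $\cX_1,\cX_2,\cX_3$, with probabilities $\tau,\tau,1-2\tau$. This takes one multinomial draw per cell, and the three tensors are independent and Poisson.

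\emph{Step 1: subspaces.} For each mode $n$ choose another mode $n'$, and sum $\cX_1$ over the remaining modes. The resulting Poisson matrix $X$ has mean
\[
\tau\beta^NI^{N-2}\,U^{(n)}\diag(\mu_r)\,U^{(n')\top},\qquad\mu_r\ge1 .
\]
Apply Lemma~\ref{lem:spec} with $d=\tau\alpha^NI^{N-1}R\asymp\tau R^2/\gamma^2$. Let $P_n$ project onto the top $R$ left singular vectors of its output $\tilde X$. Since $\E X$ has rank $R$, we have $\|(\mathrm{Id}-P_n)\E X\|_2\le2\|\tilde X-\E X\|_2$ in the usual matrix operator norm.

Let $\theta^P$ have factors $P_nu_r^{(n)}$. Take $t=\gamma^{-1/8}$ in Lemma~\ref{lem:spec} and use the singular value bound for $U^{(n')}$. With probability $1-O(\gamma^3)$,
\begin{equation}\label{eq:sub}
\|\theta^P-\theta\|_\op\lesssim tR/\sqrt d\lesssim\rho .
\end{equation}

\emph{Step 2: the core.} Split $\cX_2$ in the same way into $L=\lceil40\log(1/\nu)\rceil$ equally likely parts $\cX_{2,l}$. Take an orthonormal basis of the range of $P_1\otimes\dots\otimes P_N$. For each basis tensor $v$, compute the median over $l$ of $\ip{L\cX_{2,l}/(\tau\beta^N)}v$. Let $\mathcal C$ be the tensor with these $R^N$ coordinates.

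Each of these variables has mean $\ip{F(\theta^P)}v$ and variance $\lesssim L\nu^2/\tau$. By the inequalities of Chebyshev and Hoeffding, a median lies within two standard deviations of its mean except with probability $e^{-L/8}\le\nu^5$. As $\tau\ge\nu^{1/4}$, with probability $1-O(\nu^4)$ we have
\begin{equation}\label{eq:core}
\zeta:=\|\mathcal C-F(\theta^P)\|\le R^{O(1)}\nu^{7/8}\sqrt L\lesssim\nu^{4/5},\qquad\text{so}\qquad R^{O(1)}\zeta\lesssim\nu^{3/4}\le\rho .
\end{equation}

\emph{Step 3: Jennrich's method.} A trial draws standard Gaussian vectors $g,g'$ in the range of $P_3\otimes\dots\otimes P_N$. Contracting $\mathcal C$ with them gives $R\times R$ matrices $M_g,M_{g'}$. Apply each spectral projector of $M_gM_{g'}^{-1}$ to the first mode of $\mathcal C$, and then apply the map $b$ of Lemma~\ref{lem:bal}. This produces a candidate with $R$ components.

Discard a trial if an operation is undefined, if the eigenvalues are not real and distinct, or if a factor has norm above $2\kappa$. Run $\lceil3\log_2(1/\gamma)\rceil$ trials. Let $\theta^0$ be the surviving candidate that minimizes $\|F(\theta^0)-\mathcal C\|$, or any point of $\cB$ if none survives.

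Our analysis of this step follows \cite{BCMV}. Assume \eqref{eq:sub} and \eqref{eq:core}. In orthonormal coordinates, write $F(\theta^P)=\sum_ra_r\circ b_r\circ c_r$, where $c_r$ collects modes $3,\dots,N$. The three matrices with these columns have singular values between $c$ and $C\sqrt R$. Call the first one $A$, and let $\lambda_r=\ip{c_r}g/\ip{c_r}{g'}$. With probability at least $1/2$,
\[
\|g\|,\|g'\|\le CR^{N/2},\qquad\min_r|\ip{c_r}{g'}|\ge c/R,\qquad\min_{r\ne q}|\lambda_r-\lambda_q|\ge cR^{-N/2-2}.
\]
These are union bounds. For the last one, note that given $g'$ with $\|g'\|\le CR^{N/2}$, each difference is Gaussian with standard deviation $\gtrsim R^{-N/2}$.

In such a trial, $M_gM_{g'}^{-1}$ is within $R^{O(1)}\zeta$ of $A\diag(\lambda_r)A^{-1}$. The resolvent of the latter has norm at most $R^{O(1)}$ on the circles of radius $cR^{-N/2-2}/3$ about the $\lambda_r$. By the contour formula for spectral projectors, each circle encloses one eigenvalue of $M_gM_{g'}^{-1}$, which is real by conjugation symmetry. Its projector is within $R^{O(1)}\zeta$ of $Ae_re_r^\top A^{-1}$. The latter, applied to the first mode of $F(\theta^P)$, gives $\cA_r(\theta^P)$. So this candidate is within $R^{O(1)}\zeta$ of $b(\theta^P)$, and it survives.

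It follows that $\|F(\theta^0)-F(\theta^P)\|\le R^{O(1)}\zeta\lesssim\rho$. Every surviving candidate is fixed by $b$. Theorem~\ref{thm:unique} and Lemma~\ref{lem:bal}(a) give $\|\theta^0-b(\theta^P)\|\lesssim\rho$ after reordering. Let $\cE_0$ be the event that \eqref{eq:sub} and \eqref{eq:core} hold and some trial is of the above kind. It has probability $1-O(\gamma^3)$ and is independent of $\cX_3$.

Let $t_{r,n}$ be the scalars that balance $\theta^P$, and let $\theta^\circ$ have factors $t_{r,n}u_r^{(n)}$. Then $F(\theta^\circ)=F$. By Pythagoras, $\|P_nu_r^{(n)}\|^2=\|u_r^{(n)}\|^2-O(\rho^2)$, so $t_{r,n}=1+O(\rho^2)$. With $\delta=\theta^\circ-\theta^0$, we have on $\cE_0$
\begin{equation}\label{eq:pilot}
\|\delta\|_\op\lesssim\rho,\qquad\|\delta\|\lesssim\rho\sqrt R,\qquad\|\theta^\circ-\theta\|\lesssim\rho^2\sqrt R .
\end{equation}

\emph{Step 4: Fisher scoring.} In the notation of Lemma~\ref{lem:multi}(d), put $\Gamma_{\theta'}=\Phi_{\theta'}^\dagger\sqrt{w_{\theta'}}$, so that $\xi=\Gamma_\theta Z$. Let $Y_3=\cX_3/((1-2\tau)\beta^N)$ and $Z_3=Y_3-F$. Compute
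\[
\theta^1=\theta^0+\Gamma_{\theta^0}\big(Y_3-F(\theta^0)\big).
\]
The output $\tilde\theta$ is the entrywise projection of $\theta^1$ onto $\cB$.

Work on $\cE_0$. The operator $J_{\theta^\circ}$ is $J$ composed with a diagonal scaling close to the identity. By \eqref{eq:pilot} and Lemma~\ref{lem:multi}(b), the $p$th singular value of $J_{\theta^0}$ is therefore $\gtrsim1$. Hence its kernel is exactly the space of rescaling directions at $\theta^0$. Let $\Pi_0$ project onto that space. Then
\[
\theta^1-\theta-\xi=(\theta^\circ-\theta)-\Pi_0\delta+\Gamma_{\theta^0}Q_{\theta^0}(\delta)+(\Gamma_{\theta^0}-\Gamma_\theta)Z_3+\Gamma_\theta(Z_3-Z).
\]

Each of the first three terms has norm $\lesssim\rho^2\sqrt R\asymp\sqrt{\gamma V}$. For the first and third, use \eqref{eq:pilot} and Lemma~\ref{lem:multi}(b). For the second, note that corresponding factors $u^0,u^\circ$ of $\theta^0,\theta^\circ$ satisfy
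\[
2\ip{u^0}{u^\circ-u^0}=\|u^\circ\|^2-\|u^0\|^2-\|u^\circ-u^0\|^2 .
\]
Within each component, the right side is independent of the mode up to $O(\rho^2)$.

For the fourth term we use Wedin's inequality \cite{We},
\[
\|M_1^\dagger-M_2^\dagger\|_\HS\le3\max(\|M_1^\dagger\|,\|M_2^\dagger\|)^2\,\|M_1-M_2\|_\HS ,
\]
together with the identity
\[
\Gamma_{\theta^0}-\Gamma_\theta=(\Phi_{\theta^0}^\dagger-\Phi_\theta^\dagger)\sqrt{w_{\theta^0}}+H^\dagger J^*\sqrt w\,(\sqrt{w_{\theta^0}}-\sqrt w).
\]
Lemma~\ref{lem:multi}(c) and (d) give $\|\Gamma_{\theta^0}-\Gamma_\theta\|_\HS\lesssim\rho\sqrt{IR}$. Since $Z_3$ is independent of the pilot and has covariance $\preceq C\nu^2\,\mathrm{Id}$, this term has mean square $\lesssim\rho^2V$.

Finally, $Z_3-Z$ is centered, with covariance $2\tau/(1-2\tau)$ times that of $Z$. So the fifth term has mean square $\lesssim\tau V$. We conclude that $\E[\mathbf 1_{\cE_0}\|\theta^1-\theta-\xi\|^2]\lesssim\tau V$.

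Take $D$ from Lemma~\ref{lem:gauss}. Projection onto $\cB$ does not increase the distance to $\theta+D\in\cB$, and $\cE_0^c$ contributes at most $CR\gamma^3\lesssim\gamma V$. Hence $\E\|\tilde\theta-\theta-D\|^2\lesssim(\tau+\eps)V$. Lemmas~\ref{lem:order} and \ref{lem:gauss}(b) give $\dft(\tilde\theta)\lesssim\eps^{1/4}$.
\end{proof}

\section{Required Lemmas}\label{sec:lemmas}

We state the deterministic results first and the probabilistic ones next. All proofs follow in Section~\ref{sec:proofs}.

\subsection{Deterministic Lemmas}

The first result holds in any Euclidean spaces and does not involve the Poisson model.

\begin{theorem}[Rank-independent robust uniqueness]\label{thm:unique}
Let $a_r,b_r,c_r,a_r',b_r',c_r'$, for $1\le r\le R$, have norm at most $M$. Suppose that the matrices with columns $(a_r)$, $(b_r)$ and $(c_r)$ each have $R$th singular value at least $s>0$. Then
\[
\min_\pi\sum_r\big\|a_r\circ b_r\circ c_r-a'_{\pi(r)}\circ b'_{\pi(r)}\circ c'_{\pi(r)}\big\|^2\le C\,\Big\|\sum_ra_r\circ b_r\circ c_r-\sum_ra_r'\circ b_r'\circ c_r'\Big\|^2 ,
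\]
where $C$ depends only on $M/s$.
\end{theorem}

\begin{lemma}[Multilinear bounds]\label{lem:multi}
Let $\theta'$ and $\theta'+\delta$ have factors of bounded norm.
\begin{enumerate}
\item[(a)] $\|\cA_r(\theta'+\delta)-\cA_r(\theta')\|\lesssim\|\delta_r\|$. Also, $Q_{\theta'}(\delta)$ is a sum of rank-one tensors whose norms add up to at most $C\|\delta\|^2$.
\item[(b)] $\|Q_{\theta'}(\delta)\|\lesssim\|\delta\|_\op\|\delta\|$ and $\|J_{\theta'+\delta}-J_{\theta'}\|\lesssim\|\delta\|_\op$.
\item[(c)] $\|J_{\theta'+\delta}-J_{\theta'}\|_\HS\lesssim\sqrt I\,\|\delta\|$, and $\|gJ\|_\HS\lesssim\sqrt{IR}\,\|g\|$ for every tensor $g$.
\item[(d)] Let $w_{\theta'}$ be $R$ divided by the entrywise projection of $F(\theta')$ onto $[2^{-N}R,(2\kappa)^NR]$, and put $\Phi_{\theta'}=\sqrt{w_{\theta'}}\,J_{\theta'}$. Then
\[
\|\sqrt{w_{\theta'}}-\sqrt w\|\lesssim\|\theta'-\theta\|/\sqrt R,\qquad\|\Phi_{\theta'}-\Phi_\theta\|_\HS\lesssim\sqrt I\,\|\theta'-\theta\| .
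\]
\end{enumerate}
\end{lemma}

The next lemma plays the role of \cite[Lemma 1]{LPLLD}. For a tensor $\cA$ with positive mean, let $\mu_n\in\RR^I$ be its average over all modes except $n$. Define
\[
b(\cA)=\big(\|\cA\|^{1/N}\mu_n/\|\mu_n\|\big)_{n\le N},\qquad b(\theta')=\big(b(\cA_r(\theta'))\big)_{r\le R}.
\]
If the factors of $\theta'$ have positive means, $b(\theta')$ is its balanced rescaling, as before.

\begin{lemma}[Balancing]\label{lem:bal}
\leavevmode
\begin{enumerate}
\item[(a)] On tensors with mean at least $c$ and norm at most $C$, the map $b$ has a bounded Lipschitz constant.
\item[(b)] If $\|\delta\|_\infty\le\eta\le1/2$, then $\|\nabla b(\theta+\delta)-\Pi\|\lesssim\eta$. Also $\|(b(\theta+\delta)-\theta-\Pi\delta)_r\|\lesssim\eta\|\delta_r\|$ for every $r$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ordering]\label{lem:order}
Let $\theta'$ have bounded entries and let $\|D\|_\infty\le\sqrt\eps$. If $\pi$ minimizes $\|\theta'_\pi-\theta\|$, then $\|\theta'_\pi-\theta-D\|\lesssim\|\theta'-\theta-D\|$.
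\end{lemma}

\subsection{Probabilistic Lemmas}

Let $\Lambda$ be the supremum of $\ip{J\xi}{x_1\circ\dots\circ x_N}_w$ over unit vectors $x_1,\dots,x_N$.

\begin{lemma}[A feasible substitute for $\xi$]\label{lem:gauss}
On an extension of the probability space there are $G\sim\mathrm N(0,\nu^2H^\dagger)$ and a random $D$ with $\|D\|_\infty\le\sqrt\eps$ such that, for $f^*=F(\theta+D)-F$:
\begin{enumerate}
\item[(a)] $\E\|J(\xi-G)\|^2\lesssim\gamma^4$;
\item[(b)] $\E\|D\|^4\lesssim V^2$ and $\E\|D-\xi\|^2+\E\|f^*-J\xi\|^2\lesssim\eps V$;
\item[(c)] $\E\Lambda^2\lesssim\gamma^2$, and for each constant $c_0>0$ we have $\PP(\Lambda>c_0)+\PP(\|D\|_\op>c_0)\lesssim\gamma^4$ once $\eps$ is small enough.
\end{enumerate}
\end{lemma}

The next lemma controls all second-order terms of the likelihood at once. Its logarithm involves $\gamma$ but not $I$ or $R$, which is why the threshold has no logarithm.

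\begin{lemma}[Uniform second-order bound]\label{lem:disc}
Fix a constant $C_0$. There is a random variable $\Xi\ge0$, with $\PP(\Xi>C(1+t))\le e^{-t}$ for $t\ge0$, such that the following holds. For all $\delta,\delta'$ with entries in $[-C_0,C_0]$, the tensors $f=F(\theta+\delta)-F$ and $f'=F(\theta+\delta')-F$ satisfy
\[
|\ip Z{Q(\delta)}_w|+R^{-1}|\ip Z{w^2ff'}|\le\Xi\,\bar\gamma\,\big(\|\delta\|^2+\|\delta'\|^2+R\gamma^2\big).
\]
\end{lemma}

\begin{lemma}[Poisson matrices]\label{lem:spec}
Let $X$ be an $I\times I$ matrix of independent Poisson variables with means in $[\kappa^{-N}d/I,\,d/I]$, where $d\ge C$. From $X$ and $d$ one can compute in polynomial time a matrix $\tilde X$ such that, in the usual operator norm,
\[
\PP\big(\|\tilde X-\E X\|_2>t\sqrt d\big)\lesssim t^{-24}+d^{-2}\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\subsection{Proof of Lemmas}\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:unique}}

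\begin{proof}
Scale so that $s=1$; then $M\ge1$. In this proof constants depend only on $M$. Let $E$ be the primed tensor minus the unprimed one, and let $\zeta=\|E\|$. Write $\mathbf A,\mathbf B,\mathbf C$ for the three unprimed matrices. The vectors $x_j=\mathbf A^\dagger a_j'$, $y_j=\mathbf B^\dagger b_j'$ and $z_j=\mathbf C^\dagger c_j'$ lie in Euclidean $\RR^R$ and have norm at most $M$. Moreover,
\[
\tilde E=\sum_jx_j\circ y_j\circ z_j-\sum_re_r\circ e_r\circ e_r\qquad\text{satisfies}\qquad\|\tilde E\|\le\zeta .
\]
Write $x^{-r}$ for $x$ with its $r$th coordinate set to zero.

\emph{Step 1: off-diagonal entries.} Let $P$ project onto the span of the matrices $y_j\circ z_j$. The slices of $\tilde E$ show that $\sum_r\|(\mathrm{Id}-P)(e_r\circ e_r)\|^2\le\zeta^2$. Since $\tr P\le R$, it follows that $\sum_{r\ne q}\|P(e_r\circ e_q)\|^2\le\zeta^2$. For every $j$ we also have $|y_j(r)z_j(q)|\le M^2\|P(e_r\circ e_q)\|$. Repeating this for the other two pairs of modes gives numbers $t_r\ge0$ with $\sum_rt_r^2\le3\zeta^2$ and
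\begin{equation}\label{eq:off}
\max\big\{|y_j(r)|\,\|z_j^{-r}\|,\ |z_j(r)|\,\|x_j^{-r}\|,\ |x_j(r)|\,\|y_j^{-r}\|\big\}\le M^2t_r\qquad\text{for all }r,j .
\end{equation}

\emph{Step 2: a matching.} Put $\lambda=(4M^2)^{-3}$. Call a pair $(r,j)$ \emph{heavy} if $|x_j(r)y_j(r)z_j(r)|\ge\lambda$. In a heavy pair each of the three coordinates is at least $\lambda/M^2$ in absolute value. So \eqref{eq:off} gives
\begin{equation}\label{eq:heavy}
\|x_j^{-r}\|,\ \|y_j^{-r}\|,\ \|z_j^{-r}\|\le M^4t_r/\lambda .
\end{equation}
Call $r$ \emph{regular} if $t_r<\lambda^2/M^6$ and $|\tilde E_{rrr}|\le1/2$. At most $C\zeta^2$ indices are not regular. If $r$ is regular and $(r,j)$ is heavy, then $\|x_j^{-r}\|<\lambda/M^2$, so no other pair $(q,j)$ is heavy.

Choose one heavy partner for each regular $r$ that has one. These partners are distinct, so we may relabel the primed terms to make $r$ the partner of $r$. Let $k$ indices remain unmatched. Put $o_j=\|x_j^{-j}\|^2+\|y_j^{-j}\|^2+\|z_j^{-j}\|^2$. By \eqref{eq:heavy}, the sum of $o_j$ over matched $j$ is at most $C\zeta^2$.

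A regular unmatched $r$ belongs to no heavy pair. By the inequality of arithmetic and geometric means,
\[
\frac12\le\sum_j|x_j(r)y_j(r)z_j(r)|\le\frac{\lambda^{1/3}}3\sum_j\big(x_j(r)^2+y_j(r)^2+z_j(r)^2\big).
\]
Sum this over all such $r$. In the last sum, the matched $j$ contribute at most $C\zeta^2$ in total, and the unmatched $j$ at most $3M^2k$. Hence $(k-C\zeta^2)/2\le k/4+C\zeta^2$, so $k\lesssim\zeta^2$. Since $o_j\le3M^2$ for every $j$, we obtain $\sum_jo_j\lesssim\zeta^2$.

\emph{Step 3: the original coordinates.} We cannot simply multiply by $\mathbf A$, whose norm may grow with $R$. Instead, apply $\mathbf B^\dagger$ and $\mathbf C^\dagger$ to the last two modes of $E$. The diagonal fibers are $g_r=\sum_jy_j(r)z_j(r)a_j'-a_r$, so $\sum_r\|g_r\|^2\le\zeta^2$. The number $\ell_r=\|y_r(r)z_r(r)a_r'-a_r\|$ satisfies
\[
\ell_r\le2M^3,\qquad\ell_r\le\|g_r\|+M\sum_{j\ne r}|y_j(r)z_j(r)| .
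\]
Multiplying the second inequality by $\ell_r$ and using the first gives $\ell_r^2\lesssim\|g_r\|^2+\sum_{j\ne r}|y_j(r)z_j(r)|$. Therefore $\sum_r\ell_r^2\lesssim\zeta^2+\sum_jo_j\lesssim\zeta^2$.

Let $\bar\ell_r$ be the largest of $\ell_r$ and its analogues in the other two modes, and put $\omega_r=x_r(r)y_r(r)z_r(r)$. Applying $e_r^\top\mathbf A^\dagger$ to the vector defining $\ell_r$ gives $|\omega_r-1|\le\bar\ell_r$. Taking the outer product of the three approximations gives
\[
\|\omega_r^2\,a_r'\circ b_r'\circ c_r'-a_r\circ b_r\circ c_r\|\lesssim\bar\ell_r .
\]
As $|\omega_r^2-1|\lesssim\bar\ell_r$, we may drop the factor $\omega_r^2$. Squaring and summing finishes the proof.
\end{proof}

\subsubsection{Proofs of Lemmas~\ref{lem:multi}--\ref{lem:order}}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Expand the outer products. Each term of $Q_{\theta'}(\delta)$ contains at least two factors of some $\delta_r$, which gives (a). Unfolding along mode $n$ shows that, for any tensors $\mathcal T_r$,
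\begin{equation}\label{eq:unfold}
\Big\|\sum_r\delta_r^{(n)}\circ\mathcal T_r\Big\|\le\|\delta\|_\op\Big(\sum_r\|\mathcal T_r\|^2\Big)^{1/2}.
\end{equation}
Applying this to each type of term gives (b).

For (c), use the orthonormal basis whose elements equal $\sqrt I\,e_i$ in one block $(r,n)$ and vanish elsewhere. The operator $J_{\theta'+\delta}-J_{\theta'}$ maps such an element to a tensor of norm $\lesssim\|\delta_r\|$. The operator $J$ maps it to a tensor supported on the slice $i_n=i$, with entries $O(\sqrt I)$. Summing the squares gives both bounds.

By (a), $\|F(\theta')-F\|\lesssim\sqrt R\,\|\theta'-\theta\|$. This gives the first bound in (d), and the second then follows from (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Each map $\cA\mapsto\mu_n$ is a contraction, and both $\|\mu_n\|$ and $\|\cA\|$ are at least the mean of $\cA$. This gives (a).

On a component with positive factors $v_1,\dots,v_N$, the map $b$ multiplies $v_n$ by $\prod_m\|v_m\|^{1/N}/\|v_n\|$. Its second derivative is bounded when these norms are $\asymp1$. It fixes $\theta$. Its derivative at $\theta$ vanishes on $K$, because $b$ is invariant under rescaling. The derivative is the identity on $K^\perp$, because there all $N$ norms change at the same rate. So $\nabla b(\theta)=\Pi$, and (b) follows from Taylor's formula in each component.
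\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Let $a=\|\theta'-\theta-D\|$, let $S$ be the set of indices moved by $\pi$, and let $k=|S|$. By optimality of $\pi$,
\[
\sum_{r\in S}\|\theta'_{\pi(r)}-\theta_r\|^2\le\sum_{r\in S}\|\theta'_r-\theta_r\|^2\le2a^2+2kN\eps .
\]
The separation in Theorem~\ref{thm:fim} and the triangle inequality give $k\lesssim\sum_{r\in S}\|\theta_{\pi(r)}-\theta_r\|^2\lesssim a^2+k\eps$. Thus $k\lesssim a^2$, and $\|\theta'_\pi-\theta'\|^2\lesssim k\lesssim a^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Part (a) is immediate.

In (b), the first hypothesis implies the second. Indeed, group the remaining modes with one of the three given modes, say $n$. Unfolding gives $\|\sum_ry_ru_r^{(n)}\circ\mathcal T_r\|^2\ge s^2\sum_ry_r^2\|\mathcal T_r\|^2$, and the products $\mathcal T_r$ of the remaining factors have norm at least one. Under the second hypothesis, \eqref{eq:unfold} shows that the three grouped matrices move by at most $C\|\theta'-\theta\|_\op$ in operator norm. Their $R$th singular values are therefore at least $s/2$ when $\sigma$ is small. Theorem~\ref{thm:unique} now gives stability, after decreasing $\sigma$ if necessary.

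For (c), use Euclidean norms and the original units. Write the matrix as $U=\mu\mathbf 1\mathbf 1^\top+\varsigma W$, where $\varsigma=(\alpha-\beta)/\sqrt{12}$ and $W$ has bounded standardized entries. Projecting away from $\mathbf 1$ gives, for unit $y$,
\[
\|Uy\|_2\ge\varsigma\big(\|Wy\|_2-\|W^\top\mathbf 1\|_2/\sqrt I\big).
\]
With probability at least $1-Ce^{-t^2}$, the least singular value of $W$ is at least $\sqrt I-C(\sqrt R+t)$, and $\|W^\top\mathbf 1\|_2/\sqrt I\le C(\sqrt R+t)$ \cite[Theorems 4.6.1 and 3.1.1]{Ve}. Take $t=c\sqrt I$.

If (d) fails, there are $\theta'_j\to\theta$ and $\theta_j''\in\cB$ with $\|F(\theta_j')-F(\theta_j'')\|<\dist(\theta_j',\theta_j'')/j$. By compactness and uniqueness, a subsequence of $\theta_j''$ tends to $\theta$ after reordering and balancing. So does $b(\theta_j')$. Near $\theta$, the balanced parameters form a manifold with tangent space $K^\perp$. The rank assumption makes $F(\cdot)$ an immersion on this manifold, and hence bi-Lipschitz near $\theta$. This is a contradiction.
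\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gauss}}

We use the following result of Bonis \cite[Theorem 1]{Bo}. Let $X_1,\dots,X_l$ be independent, identically distributed, centered vectors in $\RR^p$ with identity covariance and finite fourth moment. Then the quadratic Wasserstein distance between the law of $l^{-1/2}\sum_jX_j$ and the standard Gaussian law is at most
\[
14\,p^{1/4}\,l^{-1/2}\,\big\|\E[X_1X_1^\top\|X_1\|^2]\big\|_\HS^{1/2}.
\]

\begin{proof}
The vector $z=\nu^{-1}H^{1/2}\xi$ has identity covariance on $K^\perp$. It has the form $\sum_{\mathbf i}(x_{\mathbf i}-m_{\mathbf i})\psi_{\mathbf i}$ with deterministic $\psi_{\mathbf i}$. Every entry of $J\delta$ is at most $C\sqrt{IR}\,\|\delta\|$ in absolute value. So \eqref{eq:noise} and Theorem~\ref{thm:fim} give
\[
a:=\max_{\mathbf i}\|\psi_{\mathbf i}\|\lesssim\frac\nu R\sqrt{IR}=\frac\gamma{\sqrt R}.
\]
Write each count as a sum of $l$ independent Poisson variables with equal means. This represents $z$ as $l^{-1/2}\sum_jX_j$. The moment--cumulant formula gives
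\[
\E[X_1X_1^\top\|X_1\|^2]=l\sum_{\mathbf i}m_{\mathbf i}\|\psi_{\mathbf i}\|^2\psi_{\mathbf i}\psi_{\mathbf i}^\top+(p+2)\,\mathrm{Id}\preceq(la^2+p+2)\,\mathrm{Id}.
\]
Let $l\to\infty$ in Bonis's bound. We obtain a standard Gaussian vector $z'$ on $K^\perp$ with $\E\|z-z'\|^2\lesssim pa^2$. Put $G=\nu(H^\dagger)^{1/2}z'$. Then
\[
\E\|J(\xi-G)\|_w^2=\nu^2\,\E\|z-z'\|^2\lesssim\nu^2IR\cdot\frac{\gamma^2}R=\gamma^4 .
\]
This proves (a). By Theorem~\ref{thm:fim}, also $\E\|\xi-G\|^2\lesssim\gamma^4\lesssim\gamma^2V$.

Let $D$ be the entrywise projection of $G$ onto $[-\sqrt\eps,\sqrt\eps]$. Then $\E\|D\|^4\le\E\|G\|^4\le3V^2$. The projection is odd and $1$-Lipschitz, and $G$ has covariance $\preceq C\nu^2\,\mathrm{Id}$. For a unit vector $v$, Gaussian concentration gives $\PP(\ip vD>t)\le e^{-ct^2/\nu^2}$. A net of size $e^{C(I+R)}$ then yields
\[
\PP(\|D\|_\op>C\eps+t)\le e^{-ct^2/\nu^2}.
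\]
This proves the claim about $D$ in (c). With Lemma~\ref{lem:multi}(b) and the Cauchy--Schwarz inequality, it also gives $\E\|Q(D)\|^2\lesssim\eps^2V$.

Each entry of $G$ has variance $\lesssim\gamma^2$, so it exceeds $\sqrt\eps$ in absolute value with probability $\lesssim\eps$. The vector $G-D$ is centered. By the Gaussian Poincar\'e inequality,
\[
\E\ip v{G-D}^2\lesssim\nu^2\,\E\|v\,\mathbf 1_{\{|G|>\sqrt\eps\}}\|^2\lesssim\eps\nu^2\|v\|^2 .
\]
Hence $\E\|G-D\|^2+\E\|J(G-D)\|^2\lesssim\eps\nu^2(IR+\|J\|_\HS^2)\lesssim\eps V$. Since $f^*=JD+Q(D)$, part (b) follows.

Finally, define $\Lambda_G$ like $\Lambda$, with $G$ in place of $\xi$. For a unit tensor $f$, the variable $\ip{JG}f_w$ is centered Gaussian with variance at most $\nu^2$. A product of $\frac1{2N}$-nets has size $e^{CI}$, so $\E\Lambda_G^4\lesssim\gamma^4$. As $\Lambda\le\Lambda_G+\|J(\xi-G)\|$, part (a) and Markov's inequality complete (c).
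\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:disc}}

\begin{proof}
\emph{Reduction.} Expand all outer products around $\theta$. Then $wQ(\delta)$ is a sum of $O(1)$ terms for each $r$, and $w^2ff'$ is a sum of $O(1)$ terms for each pair $(r,q)$. Up to a bounded scalar, every term has the form
\[
\omega_{\mathbf i}\prod_{n\in S}y_n(i_n),\qquad|\omega|\le1,\quad|y_n|\le1 .
\]
The tensor $\omega$ collects the weights and the true factors. So $(\omega,S)$ belongs to a deterministic family of size $O(R^2)$. Each $y_n$ is a fixed multiple of $\delta_r^{(n)}$, of $\delta_q'^{(n)}$, or of their entrywise product.

Let $d$ be the projection of $\|\delta_r\|+\|\delta_q'\|$ onto $[\gamma,1]$, omitting $\delta_q'$ for the terms of $Q(\delta)$. Each term contains at least two factors from $\delta$ or $\delta'$. So one of two cases holds:
\begin{enumerate}
\item[(i)] $|S|\ge2$, and $\|y_n\|\le d$ for all $n\in S$;
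\item[(ii)] $S=\{n\}$, and the average of $|y_n|$ is at most $d^2$.
\end{enumerate}
It suffices to bound the inner product of $Z$ with every such term by $C(1+t)\bar\gamma d^2$, on one event of probability at least $1-e^{-t}$. Summing over $r$, and over $(r,q)$ with weight $1/R$, then proves the lemma, with $\Xi$ the smallest admissible constant.

\emph{Product sets.} The function $\chi(a)=a\log(e/a)$ is increasing and concave on $[0,1]$, and $a\le\chi(a)\le\min(1,2\sqrt a)$. Consider nonempty sets $A_n\subseteq\{1,\dots,I\}$, for $n\in S$, with densities $a_n=|A_n|/I$. Let $A$ be the set of cells with $i_n\in A_n$ for all $n\in S$. Put $a=\prod_na_n$ and $\chi_A=\sum_n\chi(a_n)$. By \eqref{eq:noise} and Bernstein's inequality for Poisson sums,
\[
\PP\Big(|\ip Z{\omega\mathbf 1_A}|>C\big(\nu\sqrt{ax}+\nu^2x\big)\Big)\le2e^{-x}.
\]
There are at most $e^{I\chi(j/I)}$ sets of size $j$, and $I\chi(j/I)\ge\log(eI)$ for $j\ge1$. Hence $\sum_{A_n\ne\emptyset}e^{-(k+2)I\chi(a_n)}\le(eI)^{-k}$ for every $k\ge0$. Theorem~\ref{thm:fim} gives $R\le p\le I^N$. So we may take $x=(k+2+t)I\chi_A$, with $k$ a large constant, and apply a union bound. With probability at least $1-e^{-t}$, for all $\omega$, $S$ and $A$,
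\begin{equation}\label{eq:box}
|\ip Z{\omega\mathbf 1_A}|\lesssim(1+t)\big(\gamma\sqrt{a\chi_A}+\gamma^2\chi_A\big).
\end{equation}
This holds trivially if some $A_n$ is empty.

\emph{Level sets.} Splitting into positive and negative parts, we may assume $y_n\ge0$. Write $y_n=\int_0^1\mathbf 1_{\{y_n>v\}}\,dv$, and let $a_n(v)$ be the density of the level set. We integrate \eqref{eq:box} over one level for each mode in $S$.

In case (i), $\int_0^12v\,a_n(v)\,dv\le d^2$. Splitting the integral at $d$ and using the Cauchy--Schwarz inequality gives
\[
\int_0^1\sqrt{a_n(v)}\,dv\lesssim d\sqrt{\log(e/d)} .
\]
In the first term of \eqref{eq:box}, use $\chi_A\le N$ and apply this bound to two modes. In the second, use $\chi(a_n)\le2\sqrt{a_n}$. Since $d\ge\gamma$, the integral is at most
\[
C(1+t)\Big(\gamma d^2\log(e/d)+\gamma^2d\sqrt{\log(e/d)}\Big)\lesssim(1+t)\bar\gamma d^2 .
\]

In case (ii), the right side of \eqref{eq:box} is at most $C(1+t)\gamma\chi(a_n)$. By Jensen's inequality,
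\[
\int_0^1\chi(a_n(v))\,dv\le\chi(d^2)\le2d^2\log(e/\gamma),
\]
which gives the same bound.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:spec}}

We use two known results. The first is \cite[Theorem 2.1]{LLV}. Consider a graph on $n$ vertices with independent edges of probabilities $p_{ij}$, adjacency matrix $A$, and $d_0=n\max p_{ij}$. With probability at least $1-n^{-2}$, deleting the edges at any set of at most $10n/d_0$ vertices leaves a matrix $A'$ with $\|A'-\E A\|_2\le C(\sqrt{d_0}+\sqrt{d'})$, where $d'$ is the largest remaining degree.

The second is Seginer's theorem \cite{Se}. Let $W$ be an $I\times I$ matrix with independent, identically distributed, centered entries, and let $1\le h\le2\log I$. Then $\E\|W\|_2^h\le C^h\,\E\max_i\|W_i\|_2^h$, where the $W_i$ are its rows.

\begin{proof}
Suppose $d\le I^{2/3}$. Form the bipartite graph with an edge wherever $X_{ij}\ge1$, and delete the edges at all vertices of degree above $2d$. Let $\tilde X$ be the resulting biadjacency matrix. Expected degrees are at most $d$, so by Chernoff's bound the expected number of such vertices is at most $2Ie^{-d/3}$. Their number exceeds $10I/d$ with probability $\lesssim de^{-d/3}\lesssim d^{-2}$. Replacing counts by indicators changes each mean by at most $d^2/I^2$, and hence changes the mean matrix by at most $d^2/I\le\sqrt d$ in norm. The first result, with $n=2I$ and $d_0\le2d$, gives $\|\tilde X-\E X\|_2\lesssim\sqrt d$ with probability $1-O(d^{-2})$.

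Suppose $d>I^{2/3}$, and take $\tilde X=X$. By Markov's inequality it suffices to show $\E\|X-\E X\|_2^{24}\lesssim d^{12}$. Adding independent centered Poisson variables can only increase this moment. So we may assume that all entries of $W=X-\E X$ are centered Poisson with parameter $\mu=d/I$. Then $\E W_{ij}^{2q}\lesssim\mu+\mu^q$ for $q\le12$, and Rosenthal's inequality gives
\[
\big(\E\big|\|W_i\|_2^2-d\big|^{12}\big)^{1/12}\lesssim(d+d^2/I)^{1/2}+(d+d^{12}/I^{11})^{1/12}\lesssim dI^{-1/3}.
\]
Summing the twelfth moments over the $I$ rows gives $\E\max_i\|W_i\|_2^{24}\lesssim d^{12}$. If $2\log I\ge24$, Seginer's theorem finishes the proof. Otherwise $I$ is bounded, and we use $\|W\|_2\le\sqrt I\max_i\|W_i\|_2$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

For stable Poisson CP models with $R\le I$, maximum likelihood is first-order efficient exactly when the CRLB predicts a vanishing relative error, that is, when $T\gg IR^2$. If all factor matrices have least singular values bounded below and the rank is at most a fixed power of the side length, the same threshold is reached in polynomial time. For such decompositions, this answers the higher-rank question of \cite{LPLLD}.

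Several problems remain. For $R>I$ we prove that $T\gg R^3$ is sufficient and that $T\gg IR^2$ is necessary, and we do not know the true threshold. We have not optimized the exponent in Theorem~\ref{thm:alg}, and we do not know whether a computational gap appears when $R$ is proportional to $I$. Finally, our constants depend on $\alpha/\beta$. Factors with zero entries lie on the boundary of the parameter space and call for a different analysis.

\begin{thebibliography}{99}\small

\bibitem{LPLLD} O.~L\'opez, A.~Prasadan, C.~Llosa-Vite, R.~B.~Lehoucq and D.~M.~Dunlavy. Near-efficient and non-asymptotic multiway inference. arXiv:2511.05368, 2025.

\bibitem{LDLLP} C.~Llosa-Vite, D.~M.~Dunlavy, R.~B.~Lehoucq, O.~L\'opez and A.~Prasadan. A latent-variable formulation of the Poisson canonical polyadic tensor model: maximum likelihood estimation and Fisher information. arXiv:2511.05352, 2025.

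\bibitem{ZZ} Z.~Zhou and Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

\bibitem{TCKTZ} R.~Tang, J.~Chhor, O.~Klopp, A.~B.~Tsybakov and A.~R.~Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

\bibitem{CPC} C.~Cai, H.~V.~Poor and Y.~Chen. Uncertainty quantification for nonconvex tensor completion: confidence intervals, heteroscedasticity and optimality. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{AZ} J.~Agterberg and A.~Zhang. Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381, 2024.

\bibitem{MX} W.~Ma and D.~Xia. Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225, 2024.

\bibitem{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

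\bibitem{Sp} V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2012.

\bibitem{BCV} A.~Bhaskara, M.~Charikar and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{COLT}, 2014.

\bibitem{AY} A.~Auddy and M.~Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

\bibitem{ED} E.~Evert and L.~De Lathauwer. Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283, 2021.

\bibitem{Bo} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

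\bibitem{LLV} C.~M.~Le, E.~Levina and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.

\bibitem{Ha} R.~A.~Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics} 16, 1970.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.

\bibitem{Sa} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{We} P.-\AA.~Wedin. Perturbation theory for pseudo-inverses. \emph{BIT} 13, 1973.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Se} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9, 2000.

\end{thebibliography}

\end{document}
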